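# When Does Sampling Help in Nonconvex Composition Optimization?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance reduced methods for a finite-sum composition $F(G(x))$ often assume that the sampled gradients $\nabla G_j(x)^T\nabla F_i(G(x))$ are $L_f$-Lipschitz. For an ordinary sum of $n$ functions, the analogous assumption saves a factor $\sqrt n$ over full gradients. We ask what it saves for a composition, and answer with matching upper and lower bounds.

Suppose there are $n$ inner and $n$ outer functions, the outer gradients are $L_F$-Lipschitz, and the inner Jacobians are $L_G$-Lipschitz and bounded by $\Delta_G$. For initial gap $\Delta_0$, the number of queries needed to reach gradient norm $\varepsilon$ is of order
$$n+\frac{\sqrt n L_f\Delta_0}{\varepsilon^2}+\Delta_0\min\Big\{\frac{nL_f}{\varepsilon^2},\ \frac{\sqrt n\,\Delta_G^2L_F}{\varepsilon^2},\ \frac{n^{3/4}\sqrt{\Delta_GL_FL_G}}{\varepsilon^{3/2}}\Big\}.$$
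This improves earlier upper bounds by a factor of up to $\sqrt n$. It also shows that sampling can be useless, even when all sampled gradients are identical.

If the outer gradients are only $\mu$-Hölder and the inner Jacobians $\nu$-Hölder, a sharp threshold appears. As $\varepsilon\to0$, the complexity is $\sqrt n\,\varepsilon^{-2}$, $n^{1-\mu/2}\varepsilon^{-2}$ or $n\varepsilon^{-2}$, according as $\mu(1+\nu)$ is greater than, equal to or less than one. The upper bounds are attained by a stochastic ADMM that allows multiple nonsmooth penalties.

**KEYWORDS:** composition optimization, ADMM, variance reduction, lower bounds

## 1 INTRODUCTION

Many learning objectives apply a nonlinear function to an average over data. The paper [1] studies such objectives with several penalties:
$$\min_{x,y}\ f(x)+\sum_{l=1}^k\psi_l(y_l)\quad\text{s.t.}\quad Ax+\sum_{l=1}^kB_ly_l=c,\tag{1}$$
where
$$f(x)=F(G(x)),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\qquad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j .$$

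Its analysis uses two measures of smoothness. One is the Lipschitz constant $L_f$ of the *sampled gradients*
$$g_{ij}(x)=\nabla G_j(x)^T\nabla F_i(G(x)).$$
The other is the chain rule bound $\bar L=\Delta_G^2L_F+\Delta_FL_G$, where $\Delta_F$ bounds the outer gradients. The step size of com-SVRG-ADMM in [1] is set by $L_f$. Its batch sizes, and the step size of com-SAGA-ADMM, depend on $\bar L$.

One can always take $L_f\le\bar L$, and the two can be far apart.

- **Residual minimization**, as in policy evaluation. Take $G_j(x)=P_jx-p_j$ and $F(u)=\frac12\|u\|^2$. If the $P_j$ are the $d$ coordinate projections, then $\Delta_G^2L_F=1$ and $L_f=1/d$.
- **Risk penalties.** Take $G_j(x)=\langle r_j,x\rangle^2$ for centered returns $r_j$ spanning $\mathbb R^d$, and $F(u)=|u|^{1+\mu}$ with $0<\mu<1$. On bounded sets $L_f$ is finite, although $\nabla F$ is only Hölder continuous.

Which constant determines the query complexity? If the $g_{ij}$ could be queried, then $L_f$ would. But evaluating one $g_{ij}(x)$ requires the whole average $G(x)$. We determine the cost of this obstacle up to constant factors.

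**Table 1:** Query complexities for $n_1=n_2$ with Lipschitz derivatives. The additive term $n$ and the factor $\Delta_0$ are omitted. The second row is read off from the parameter choices in [1].

| Method | Reference | Query complexity |
|---|---|---|
| Full gradients | | $O(nL_f\varepsilon^{-2})$ |
| com-SVRG/SAGA-ADMM | [1] | $O(n^{2/3}\bar L^2L_f^{-1}\varepsilon^{-2})$ |
| Recursive estimators | [15, 16] | $O(\sqrt n\,\bar L\varepsilon^{-2})$ |
| Lower bound, ordinary sums | [11] | $\Omega(\sqrt nL_f\varepsilon^{-2})$ |
| com-Taylor-ADMM and lower bound | This paper | $\Theta\big(\varepsilon^{-2}\big[\sqrt nL_f+\min\{nL_f,\ \sqrt n\Delta_G^2L_F,\ n^{3/4}\sqrt{\Delta_GL_FL_G\varepsilon}\}\big]\big)$ |

### 1.1 Challenges and Contributions

There are two **challenges**.

- Errors in the estimate of $G(x)$ enter every increment of a recursive gradient estimator. Bounding these increments by the chain rule brings back $\bar L$.
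- Hard instances for ordinary sums rely on disagreement between component gradients, which $L_f$ limits. A stronger lower bound needs a different source of difficulty.

Our **contributions** are as follows.

1. We give an ADMM for (1) whose query complexity does not involve $\Delta_F$. With Lipschitz derivatives, $L_f$ is the only smoothness constant in its leading term as $\varepsilon\to0$ (Theorem 1).
2. We prove a matching lower bound for all randomized algorithms (Theorem 2). In the new hard instance all $g_{ij}$ are equal, and the maps $G_j$ differ in only $O(\log n_2)$ coordinates.
3. We show that $\mu(1+\nu)=1$ is the exact threshold for sampling to help at high accuracy (Corollary 2). Below the threshold, one data-dependent inner coordinate already rules out any gain.

## 2 RELATED WORKS

Stochastic compositional gradient methods were developed in [13]. Lian et al. [8] introduced variance reduction for the finite-sum case, together with the assumption on $g_{ij}$. For nonconvex problems, Huo et al. [6] obtained the dependence $n^{2/3}$. The recursive estimators SARAH and SPIDER [4, 10] later gave $\sqrt n$ [15, 16], with constants from the chain rule. Nonconvex ADMM is analyzed in [5, 7], and our Lemma 2 is a standard argument of that kind.

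Our inner estimator uses the recursive Taylor control variate of Zhou and Gu [18]; see also [12]. It was designed for higher-order methods, where its exponent was recently shown to be optimal [14]. Jacobian corrections of inner values also appear in [17]. What is new in our upper bound is the combination with a gradient recursion analyzed through $L_f$.

Our lower bound builds on the randomized chains of Carmon et al. [3] and adapts a smooth cutoff of Arjevani et al. [2]. Peng et al. [11] proved the bound $\Omega(n+\sqrt nL_f\Delta_0\varepsilon^{-2})$ for individually smooth ordinary sums. We include a short proof of that part because we need bounded gradients, and claim no novelty for it. To our knowledge, the additional term and the threshold are new.

## 3 PRELIMINARIES

An *inner query* returns $G_j(x)$ and $\nabla G_j(x)$ for a chosen $j$ and $x$. An *outer query* returns $F_i(u)$ and $\nabla F_i(u)$ for a chosen $i$ and $u$. We count both kinds. Dimensions are unrestricted.

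**Definition 1.** A random point $(x,y,\lambda)$ is *$\varepsilon$-stationary* if $\mathbb E\mathcal R^2\le\varepsilon^2$, where
$$\mathcal R^2=\|\nabla f(x)-A^T\lambda\|^2+\sum_l\operatorname{dist}\big(B_l^T\lambda,\partial\psi_l(y_l)\big)^2+L_f^2\Big\|Ax+\sum_lB_ly_l-c\Big\|^2 .$$

Apart from the weight $L_f^2$, this is the criterion of [1] with $\epsilon=\varepsilon^2$. The *unconstrained case* is $k=1$, $A=-B_1=I$, $c=0$, $\psi_1=0$. There $\|\nabla f(x)\|^2\le2\mathcal R^2$.

**Assumption 1.** There are $\mu\in(0,1]$, $\nu\in[0,1]$ and positive constants $L_f,L_F,L_G$ such that every $g_{ij}$ is $L_f$-Lipschitz and
$$\|\nabla F_i(u)-\nabla F_i(u')\|\le L_F\|u-u'\|^\mu,\qquad\|\nabla G_j(x)-\nabla G_j(x')\|\le L_G\|x-x'\|^\nu .$$

**Assumption 2.** $\|\nabla G_j(x)\|\le\Delta_G$ for all $j$ and $x$.

**Assumption 3.** The $\psi_l$ are proper, closed and convex. A feasible point $(x_0,y^0)$ is given whose objective exceeds the infimum $\Phi^*$ of (1) by at most $\Delta_0$.

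**Assumption 4.** The smallest eigenvalue $\sigma^A_{\min}$ of $AA^T$ is positive.

The setting of [1] is $\mu=\nu=1$, with the additional bound $\|\nabla F_i\|\le\Delta_F$. Our algorithm does not need that bound, and our hard instances satisfy it with a finite $\Delta_F$. For all $\mu$ and $\nu$, the gradient $\nabla f$ is $L_f$-Lipschitz, since it is the average of the $g_{ij}$.

### 3.1 Notations

Let $n=n_1+n_2$. Matrix norms are spectral. For $N\ge1$ define
$$\delta(\varepsilon)=\Big(\frac{\varepsilon}{\Delta_GL_F}\Big)^{1/\mu},\qquad R(\varepsilon,N)=\max\Big\{\frac{N\delta(\varepsilon)}{\Delta_G},\Big(\frac{N\delta(\varepsilon)}{L_G}\Big)^{\frac1{1+\nu}}\Big\},\qquad m(\varepsilon,N)=\frac{L_fR(\varepsilon,N)}\varepsilon .$$
Thus $R$ solves
$$R\min\{\Delta_G,L_GR^\nu\}=N\delta.\tag{2}$$

Write $m(\varepsilon)=m(\varepsilon,\sqrt{n_2})$. Here $\delta$ is the accuracy needed in $G(x)$, and $m(\varepsilon)$ is the number of gradient steps over which $O(n_2)$ queries can maintain that accuracy. The complexity will be
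$$Q(\varepsilon)=n+\Big(\sqrt n+\frac{n_2}{\max\{1,m(\varepsilon)\}}\Big)\frac{L_f\Delta_0}{\varepsilon^2}.$$

## 4 AN OPTIMAL COMPOSITIONAL STOCHASTIC ADMM

### 4.1 The Gradient Estimator

Algorithm 1 maintains $u_t\approx G(x_t)$ and $v_t\approx\nabla G(x_t)^T\nabla F(u_t)$. Each has its own snapshot schedule. The product is estimated directly, without a running estimate of the Jacobian.

**Algorithm 1** (step $t$, with tolerance $\sigma$ and $m=m(\sigma)$)

1. Set $d_t=x_t-x_{t-1}$, with $d_0=0$, and $a_t=1+L_f\|d_t\|/\sigma$. Add $a_t$ to two counters $c_u,c_v$, both initially zero.
2. If $t=0$ or $c_u>m$, take a *value snapshot*: set $\tilde x=x_t$, $u_t=G(x_t)$ and $c_u=0$, and store $\nabla G(\tilde x)$. Otherwise draw $\lceil n_2a_t/m\rceil$ indices $j$ and set
$$u_t=u_{t-1}+\nabla G(\tilde x)d_t+\operatorname{avg}_j\big[G_j(x_t)-G_j(x_{t-1})-\nabla G_j(\tilde x)d_t\big].\tag{3}$$
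3. If $t=0$ or $c_v>\sqrt n$, take a *gradient snapshot*: set $v_t=\nabla G(x_t)^T\nabla F(u_t)$ and $c_v=0$. Otherwise draw $\lceil\sqrt n\,a_t\rceil$ pairs $(i,j)$ and set
$$v_t=v_{t-1}+\operatorname{avg}_{(i,j)}\big[\nabla G_j(x_t)^T\nabla F_i(u_t)-\nabla G_j(x_{t-1})^T\nabla F_i(u_{t-1})\big].\tag{4}$$

All indices are drawn independently and uniformly.

### 4.2 Nonconvex Compositional Taylor-ADMM

Let $r(x,y)=Ax+\sum_lB_ly_l-c$ and
$$\mathcal L_\rho(x,y,\lambda)=f(x)+\sum_l\psi_l(y_l)-\langle\lambda,r(x,y)\rangle+\frac\rho2\|r(x,y)\|^2 .$$
Take $\rho=120L_f/\sigma^A_{\min}$ and $M_l=(L_f+\rho\|B_l\|^2)I-\rho B_l^TB_l$. With this choice each $y_l$-update is one proximal step.

**Algorithm 2** (com-Taylor-ADMM)

Set $\lambda_0=(AA^T)^{-1}A\nabla f(x_0)$. For $t=0,\dots,T-1$:

1. Compute $v_t$ by Algorithm 1.
2. For $l=1,\dots,k$ in order, let $y_l^{t+1}$ minimize $\mathcal L_\rho(x_t,y^{t+1}_{<l},y_l,y^t_{>l},\lambda_t)+\frac12\|y_l-y_l^t\|_{M_l}^2$.
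3. Let $x_{t+1}$ minimize $\langle v_t,x\rangle+L_f\|x-x_t\|^2-\langle\lambda_t,Ax\rangle+\frac\rho2\|r(x,y^{t+1})\|^2$.
4. Set $\lambda_{t+1}=\lambda_t-\rho\,r(x_{t+1},y^{t+1})$.

Return $(x_t,y^t,\lambda_t)$ for a uniformly random $t\in\{1,\dots,T\}$.

## 5 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 5.1 Convergence Analysis of com-Taylor-ADMM

Let $\mathcal E=\sum_{t<T}\|v_t-\nabla f(x_t)\|^2$ and $W=\mathbb E\sum_{t<T}a_t$.

**Lemma 1.** *Suppose each $x_t$ is determined by the samples drawn before step $t$. Then $\mathbb E\mathcal E\le76\sigma^2W$, and the expected number of queries of Algorithm 1 is*
$$O\Big(n+\Big(\sqrt n+\frac{n_2}{\max\{1,m\}}\Big)W\Big).$$

**Lemma 2.** *Let $X=L_f^2\sum_{t=1}^T\|d_t\|^2$. Every run of Algorithm 2 satisfies*
$$X\le2(L_f\Delta_0+\mathcal E),\qquad\sum_{t=1}^T\mathcal R_t^2\le C_{AB}(L_f\Delta_0+\mathcal E),$$
*where $C_{AB}$ depends only on $A,B_1,\dots,B_k$.*

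**Theorem 1.** *Under Assumptions 1–4 there is $c_{AB}\in(0,1]$, depending only on the constraint matrices, with the following property. For $\sigma=c_{AB}\varepsilon$ and $T=\lceil L_f\Delta_0/\sigma^2\rceil$, Algorithm 2 returns an $\varepsilon$-stationary point using $O(Q(\varepsilon))$ queries in expectation. The implied constant depends only on $\mu$ and the constraint matrices.*

**Remark 1.** Lemma 1 does not use the form of the ADMM updates. The estimator can therefore be used in other first-order methods.

### 5.2 Lower Bound for Randomized Algorithms

Our main instance is a chain of $T$ stages, each with a hidden descent direction. The outer function reveals that direction only to a query that contains a password. The password is the average of $n_2$ random shares, one held by each inner map.

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. In this subsection $x=(x_1,\dots,x_T)$ consists of blocks in $\mathbb R^D$, where $D$ is a large multiple of $n_2$. Draw $\omega_1,\dots,\omega_T$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put $\pi(a)=a/\sqrt{1+\|a\|^2}$ and define the following functions of $x$:
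$$z_0=1,\qquad z_t=\langle\omega_t,\pi(x_t)\rangle,\qquad\Gamma_t=1-\Psi\Big(\sum_{t'\ge t}\Psi(4z_{t'})^2\Big),$$
$$f_0=\sum_{t=1}^T\Big[\tfrac12\sqrt{1+\|x_t\|^2}-\Psi(z_{t-1})(1+z_t)\Big],\qquad h=f_0+\sum_{t=1}^T\Psi(z_{t-1})\Gamma_tz_t .$$
In both instances below, all outer components equal $F$, and $\Lambda>0$ is a scale parameter.

**Instance I (composition).** Fix an integer $q\ge1$ and $s>0$ such that $\kappa:=11n_2^{1/2+1/q}s\le1$. Draw independent *shares* $\xi_{jt}$ uniformly from $[-\kappa/\sqrt q,\kappa/\sqrt q]^q$. The *password* of stage $t$ is $\theta_t=\frac1{n_2}\sum_j\xi_{jt}$. Define
$$H_j=\sum_t\Psi(2z_{t-1})\Gamma_t\,\xi_{jt},\qquad H=\frac1{n_2}\sum_jH_j,\qquad G_j(x)=\big(h(x)/\Lambda,\ x,\ H_j(x)\big),$$
$$F(w,x,u)=\Lambda w-\sum_t\Psi(z_{t-1})\Gamma_t\Big[z_t-\varphi(z_t)\,\Psi\Big(\frac{\|u-H(x)\|^2}{s^2}\Big)\Big].\tag{5}$$
Here $\varphi(z)=z\big(1-\Psi(z^2/(4s^2))\big)$, which equals $z$ for $|z|\le s$ and vanishes for $|z|\ge2s$.

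**Instance II (ordinary sum).** Split the coordinates of $\mathbb R^D$ into $n_2$ equal groups, with projections $\Pi_j$. The shares of stage $t$ are now the vectors $\Pi_j\omega_t$. Set $F(w)=\Lambda w$ and $G_j=f_j/\Lambda$, where
$$f_j=h-\sum_t\Psi(z_{t-1})\Gamma_t\,n_2\langle\Pi_j\omega_t,\pi(x_t)\rangle .$$

**Lemma 3.** *We have $f_0(0)-\inf f_0\le2T$. If $z_T(x)<\frac12$, then $\|\nabla f_0(x)\|>\frac1{12}$.*

**Lemma 4.** *In both instances $F\circ G=f_0$. There is an absolute constant $C_1\ge1$ such that:*

*(a) $\nabla f_0$ and $\nabla h$ are $C_1$-Lipschitz and bounded by $C_1\sqrt T$.*

*(b) In Instance I, $g_{ij}=\nabla f_0$ for all $i,j$. Moreover $\|\nabla H_j\|\le C_1\kappa$, $\|\nabla F-(\Lambda,0,0)\|\le C_1$, and*
$$\|\nabla H_j(x)-\nabla H_j(x')\|\le C_1\kappa\min\{1,\|x-x'\|\},$$
$$\|\nabla F(a)-\nabla F(a')\|\le C_1\min\{1,\|a-a'\|/s\}.$$

*(c) In Instance II, $\nabla f_j$ is $C_1\sqrt{n_2}$-Lipschitz and bounded by $C_1(\sqrt T+\sqrt{n_2})$.*

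**Lemma 5.** *Let $K=\lfloor n_2/1024\rfloor\ge1$, and let $D$ be sufficiently large in terms of $n_2,T,s$. Run any algorithm for at most $KT/2$ queries on either instance. With probability at least $3/4$, every inner query is at a point with $|z_T|<\frac1{16}$.*

**Theorem 2.** *Let $n_1\ge1$, $n_2\ge1024$, $q\ge1$ and $\varepsilon^2\le L_f\Delta_0/8$. Consider the unconstrained instances satisfying Assumptions 1–3 in which all $F_i$ are equal and have bounded gradient, and the $G_j$ differ in at most $q$ coordinates. Suppose a randomized algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le2\varepsilon^2$ on all of them. Then on one of them its expected number of queries is at least*
$$c_\mu\Big[n_2+\Big(\sqrt{n_2}+\frac{n_2}{\max\{1,m(\varepsilon,n_2^{1/2+1/q})\}}\Big)\frac{L_f\Delta_0}{\varepsilon^2}\Big],$$
*where $c_\mu>0$ depends only on $\mu$.*

**Remark 2.** The theorem allows $n_1=1$. Hence the complexity $O(n_1^{2/3}\epsilon^{-1})$ stated in [1] requires a restriction on $n_2$.

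### 5.3 The Optimal Complexity and the Threshold

**Corollary 1.** *Let $n_2\ge1024$ and $\varepsilon^2\le L_f\Delta_0/8$. Suppose that $n_1\le n_2$, or that $\mu=1$ and $\Delta_G^2L_F\ge L_f$. Then the minimax query complexity of the unconstrained case is $\Theta(Q(\varepsilon))$, with constants depending only on $\mu$. For $\mu=\nu=1$,*
$$Q(\varepsilon)=n+\frac{\sqrt nL_f\Delta_0}{\varepsilon^2}+\Delta_0\min\Big\{\frac{n_2L_f}{\varepsilon^2},\ \frac{\sqrt{n_2}\Delta_G^2L_F}{\varepsilon^2},\ \frac{n_2^{3/4}\sqrt{\Delta_GL_FL_G}}{\varepsilon^{3/2}}\Big\}.$$

**Remark 3.** Take $\mu=\nu=1$, $n_1\le n_2$ and $\Delta_G^2L_F\ge\sqrt{n_2}L_f$. Put $\varepsilon_*=L_f^2/(\Delta_GL_FL_G)$. For $\varepsilon\ge\sqrt{n_2}\,\varepsilon_*$, full gradients are optimal. For $\varepsilon\le\varepsilon_*/\sqrt{n_2}$, the composition costs no more than an ordinary sum with smoothness $L_f$.

**Corollary 2.** *Fix the constants in Assumptions 1–3, and let $n_1\le n_2$ and $n_2\ge1024$. For all sufficiently small $\varepsilon$, depending on $n$, the minimax query complexity of the unconstrained case is*
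$$\begin{cases}\Theta(\sqrt n\,\varepsilon^{-2})&\text{if }\mu(1+\nu)>1,\\ \Theta(n^{1-\mu/2}\varepsilon^{-2})&\text{if }\mu(1+\nu)=1,\\ \Theta(n\,\varepsilon^{-2})&\text{if }\mu(1+\nu)<1,\end{cases}$$
*with constants independent of $n$ and $\varepsilon$. The last case holds even if the $G_j$ differ in only one coordinate.*

**Remark 4.** With Lipschitz Jacobians, the exponent of $n$ is $1/2$ for $\mu>1/2$, is $3/4$ at $\mu=1/2$, and is $1$ for $\mu<1/2$. The sampled gradients are equally smooth in all three cases.

## 6 CONCLUSIONS

Smoothness of the sampled gradients does not by itself make variance reduction possible for a composition. The gain over full gradients is $m(\varepsilon)$, clipped to $[1,\sqrt n]$, when $n_1\le n_2$. This is the number of steps for which one pass over the data can keep the inner value accurate.

Our lower bounds use high dimension and query access to the outer function. We have not determined the exact complexity for a fixed number of data-dependent coordinates at every accuracy, or under a small prescribed $\Delta_F$. We also have not optimized the dependence on the constraint matrices.

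## A SUPPLEMENTARY MATERIALS

### A.1 Theoretical Analysis of com-Taylor-ADMM

The snapshot times depend on the iterates, so we first record a variance bound that allows this.

**Lemma 6.** *Let $e_t=\zeta_t=0$ at snapshot steps, including $t=0$, and $e_t=e_{t-1}+\zeta_t$ otherwise. Suppose the type of each step is known before $\zeta_t$ is drawn, and $\zeta_t$ has conditional mean zero. If there are never more than $b$ consecutive non-snapshot steps, then*
$$\sum_{t<T}\mathbb E\|e_t\|^2\le b\sum_{t<T}\mathbb E\|\zeta_t\|^2 .$$

*Proof.* Fix $t$ and put $t_0=\max\{0,t-\lfloor b\rfloor\}$. Let $I_\tau$ indicate that one of the steps $t_0,\dots,\tau$ is a snapshot. Then $I_{t_0}e_{t_0}=0$ and $I_t=1$.

For $\tau>t_0$, the vector $I_\tau e_\tau$ is zero at a snapshot and equals $I_{\tau-1}(e_{\tau-1}+\zeta_\tau)$ otherwise. Hence
$$\mathbb E\|I_\tau e_\tau\|^2\le\mathbb E\|I_{\tau-1}e_{\tau-1}\|^2+\mathbb E\|\zeta_\tau\|^2 .$$
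So $\mathbb E\|e_t\|^2\le\sum_{t_0<\tau\le t}\mathbb E\|\zeta_\tau\|^2$. Each $\tau$ belongs to at most $b$ of these windows. □

**Proof of Lemma 1.** Write $\delta=\delta(\sigma)$ and $R=R(\sigma,\sqrt{n_2})=m\sigma/L_f$.

*Inner values.* Let $e_t=u_t-G(x_t)$. When (3) is used, the path from $\tilde x$ to $x_t$ has length at most $c_u\sigma/L_f\le R$. Integrate $\nabla G_j-\nabla G_j(\tilde x)$ over $[x_{t-1},x_t]$ and use (2). This bounds each bracket in (3) by
$$\min\{2\Delta_G,L_GR^\nu\}\|d_t\|\le\frac{2\sqrt{n_2}\,\delta}{R}\|d_t\|\le\frac{2\sqrt{n_2}\,\delta a_t}m .$$
The increment of $e_t$ has conditional mean zero. Dividing the square of this bound by the batch size shows that its conditional variance is at most $4\delta^2a_t/m$. Since $a_t\ge1$, Lemma 6 applies with $b=m$ and gives $\sum_t\mathbb E\|e_t\|^2\le4\delta^2W$.

Put $\beta_t=\Delta_GL_F\|e_t\|^\mu=\sigma(\|e_t\|/\delta)^\mu$. Then $\beta_t^2\le\sigma^2(1+\|e_t\|^2/\delta^2)$. As $W\ge T$,
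$$\sum_{t<T}\mathbb E\beta_t^2\le5\sigma^2W.\tag{6}$$

*Gradients.* For all $i,j$,
$$\|\nabla G_j(x_t)^T\nabla F_i(u_t)-g_{ij}(x_t)\|\le\beta_t.\tag{7}$$
Each bracket in (4) therefore has norm at most $L_f\|d_t\|+\beta_t+\beta_{t-1}$.

Let $e'_t=v_t-\nabla G(x_t)^T\nabla F(u_t)$. Condition on the past and on $u_t$. At a non-snapshot step the increment of $e'_t$ has mean zero, because $i$ and $j$ are independent. Its variance is at most
$$\frac{3(\sigma^2a_t^2+\beta_t^2+\beta_{t-1}^2)}{\sqrt n\,a_t}\le\frac3{\sqrt n}\big(\sigma^2a_t+\beta_t^2+\beta_{t-1}^2\big).$$
Lemma 6 with $b=\sqrt n$ and (6) give $\sum_t\mathbb E\|e_t'\|^2\le33\sigma^2W$. Averaging (7) gives $\|v_t-\nabla f(x_t)\|\le\|e'_t\|+\beta_t$. Hence $\mathbb E\mathcal E\le2(33+5)\sigma^2W$.

*Queries.* Each value snapshot after the first clears a counter of size at least $\max\{1,m\}$ and costs $n_2$ queries. Update (3) occurs only if $m\ge1$, and costs $O(1+n_2a_t/m)$. Each gradient snapshot after the first clears a counter larger than $\sqrt n$ and costs $n$ queries. Update (4) costs $O(\sqrt n\,a_t)$. Summing these costs proves the claim. □

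**Proof of Lemma 2.** Write $L=L_f$, $\eta_t=v_t-\nabla f(x_t)$, $r_t=r(x_t,y^t)$ and $p_l^t=y_l^{t+1}-y_l^t$. Let $\mathcal L_t=\mathcal L_\rho(x_t,y^t,\lambda_t)$ and $Y=L^2\sum_{t<T}\sum_l\|p_l^t\|^2$.

*Multipliers.* The $x$-update and the dual update give $A^T\lambda_{t+1}=v_t+2Ld_{t+1}$. Consequently
$$\|\nabla f(x_{t+1})-A^T\lambda_{t+1}\|\le\|\eta_t\|+3L\|d_{t+1}\|,$$
$$\|A^T(\lambda_{t+1}-\lambda_t)\|\le\|\eta_t\|+\|\eta_{t-1}\|+3L\|d_t\|+2L\|d_{t+1}\|.$$
The second bound also holds at $t=0$ with $\eta_{-1}=0$, since $A^T\lambda_0$ is the projection of $\nabla f(x_0)$ onto the range of $A^T$. By Cauchy–Schwarz and the choice of $\rho$,
$$\sum_{t=1}^T\|\nabla f(x_t)-A^T\lambda_t\|^2\le10(\mathcal E+X),\qquad\rho\sum_{t=1}^T\|r_t\|^2\le\frac{30(\mathcal E+X)}{\rho\sigma_{\min}^A}=\frac{\mathcal E+X}{4L}.\tag{8}$$

*Descent.* By convexity and $M_l\succeq LI$, the $y_l$-update decreases $\mathcal L_\rho$ by at least $L\|p_l^t\|^2$. The $x$-subproblem is $2L$-strongly convex and $f$ is $L$-smooth. So the $x$-update changes $\mathcal L_\rho$ by at most
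$$-\langle\eta_t,d_{t+1}\rangle-\tfrac32L\|d_{t+1}\|^2\le\frac{\|\eta_t\|^2}{2L}-L\|d_{t+1}\|^2 .$$
The dual update adds $\rho\|r_{t+1}\|^2$. Summing and using $\mathcal L_0\le\Phi^*+\Delta_0$,
$$L(\mathcal L_T-\Phi^*)\le L\Delta_0-Y-X+\tfrac12\mathcal E+\tfrac14(\mathcal E+X).$$

*Lower bound on $\mathcal L_T$.* Let $w=A^T(AA^T)^{-1}r_T$. Replacing $x_T$ by $x_T-w$ makes the last iterate feasible, and $\|r_T\|^2\ge\sigma_{\min}^A\|w\|^2$. Smoothness and (8) give
$$\mathcal L_T-\Phi^*\ge\langle\nabla f(x_T)-A^T\lambda_T,w\rangle+\tfrac{119}2L\|w\|^2\ge-\frac{10(\mathcal E+X)}{238L}\ge-\frac{\mathcal E+X}{4L}.$$
The last two displays yield
$$Y+X/2\le L\Delta_0+\mathcal E.\tag{9}$$

*Residuals.* The optimality condition of the $y_l$-update is
$$\rho B_l^T\Big(Ad_{t+1}+\sum_{l'>l}B_{l'}p_{l'}^t\Big)-M_lp_l^t\ \in\ \partial\psi_l(y_l^{t+1})-B_l^T\lambda_{t+1}.$$
The ratios $\rho/L$ and $\|M_l\|/L$ depend only on the constraint matrices. Together with (8), this bounds $\sum_t\mathcal R_t^2$ by a matrix-dependent multiple of $X+Y+\mathcal E$. Now apply (9). □

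**Proof of Theorem 1.** A run has finitely many possible outcomes, so all expectations are finite. Put $\bar X=\mathbb EX/(T\sigma^2)$. Cauchy–Schwarz gives $W\le T(1+\sqrt{\bar X})$. Since $L_f\Delta_0\le T\sigma^2$, Lemmas 1 and 2 imply
$$\bar X\le2+152\big(1+\sqrt{\bar X}\big).$$
Thus $\bar X=O(1)$, $W=O(T)$ and $\mathbb E\mathcal E=O(T\sigma^2)$.

By Lemma 2 the output satisfies $\mathbb E\mathcal R^2=O(C_{AB}\sigma^2)$, which is at most $\varepsilon^2$ for small $c_{AB}$. The query bound follows from Lemma 1 and $m(c_{AB}\varepsilon)\ge c_{AB}^{1/\mu}m(\varepsilon)$. □

### A.2 Theoretical Analysis of the Lower Bound

**Proof of Lemma 3.** We have $f_0(0)\le T/2$ and $f_0\ge T/2-2T$, which gives the gap.

Let $t$ be the first index with $z:=z_t<\frac12$, so that $\Psi(z_{t-1})=1$. Write $\pi=\pi(x_t)$ and $\tau=\sqrt{1-\|\pi\|^2}$. The Jacobian of $\pi(\cdot)$ at $x_t$ is $\tau(I-\pi\pi^T)$. Hence
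$$\nabla_{x_t}f_0=\tfrac12\pi-a\tau(\omega_t-z\pi),$$
where $a=1+\Psi'(z_t)(1+z_{t+1})\ge1$ if $t<T$, and $a=1$ if $t=T$. Using $1-z^2\ge\tau^2$ and $z<\frac12$,
$$\langle\nabla_{x_t}f_0,\pi-\omega_t\rangle=\tfrac12(1-\tau^2-z)+a\tau(1-z^2-z\tau^2)\ge\tfrac12\big(\tfrac12-\tau^2+\tau^3\big)\ge\tfrac12\big(\tfrac12-\tfrac4{27}\big)>\tfrac16 .$$
Finally, $\|\pi-\omega_t\|\le2$. □

**Proof of Lemma 4.** All implied constants in this proof are absolute. Each $z_t$ depends on one block and has bounded first and second derivatives. So the gradient of $f_0$ has bounded blocks, and its Hessian is block tridiagonal with bounded blocks.

The function $\Sigma_t=\sum_{t'\ge t}\Psi(4z_{t'})^2$ has a bounded block diagonal Hessian, and $\|\nabla\Sigma_t\|=O(\sqrt{\Sigma_t})$. Since $\Gamma_t=0$ where $\Sigma_t\ge\frac12$, the first two derivatives of $\Gamma_t$ are bounded.

Both $\Psi(z_{t-1})\Gamma_t$ and $\Psi(2z_{t-1})\Gamma_t$ are supported in the closed set
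$$U_t=\{z_{t-1}\ge\tfrac18,\ \Sigma_t\le\tfrac12\}.$$
On $U_t$ we have $\Sigma_{t'}\ge1$ for every $t'<t$, so these sets are disjoint. Thus each sum that carries the factors $\Gamma_t$ has at most one nonzero term near any point.

This proves (a). It proves the bounds on $H_j$ because $\|\xi_{jt}\|\le\kappa$, and it proves (c) because $\|n_2\Pi_j\omega_t\|=\sqrt{n_2}$. The $f_j$ average to $f_0$ because $\sum_j\Pi_j=I$.

Now let $\chi=\Psi(\|u-H(x)\|^2/s^2)$. Since $\kappa,s\le1$, its derivatives of orders $0,1,2$ are $O(1)$, $O(1/s)$, $O(1/s^2)$. Those of $\varphi(z_t)$ are $O(s)$, $O(1)$, $O(1/s)$. Hence $F-\Lambda w$ has gradient $O(1)$ and Hessian $O(1/s)$.

Near $G(x)$ the function $\chi$ vanishes identically. Therefore $F(G(x))=f_0(x)$ and
$$\nabla F(G(x))=\big(\Lambda,\ \nabla f_0(x)-\nabla h(x),\ 0\big).$$
Multiplying by $\nabla G_j(x)^T$ gives $\nabla f_0(x)$. □

To prove Lemma 5, we describe what one query reveals. The *secret* of stage $t$ consists of $\omega_t$ and all its shares. A query *touches* stage $t$ if its $x$-argument satisfies $|z_t|\ge s$ in Instance I, or $|z_t|\ge\frac1{16}$ in Instance II. Note that $s<\frac1{16}$ when $n_2\ge1024$. An outer query in Instance I *guesses* stage $t$ if $\|u-\theta_t\|\le s$. Outer queries in Instance II reveal nothing, and neither touch nor guess.

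**Lemma 7.** *Suppose a query touches no stage $t'\ge t$ and does not guess stage $t$. Then its answer is a fixed function of the query, the secrets of the stages before $t$, and, for an inner query with index $j$, the $j$-th share of stage $t$.*

*Proof.* Near the query point, for every $t'\ge t$,
$$\Psi(z_{t'})=\Psi(2z_{t'})=\Psi(4z_{t'})=0,\qquad\Gamma_{t'}=1 .$$
So the earlier cutoffs depend only on earlier secrets, and the terms with index above $t$ involve no secret. In $h$, the two terms containing $\Psi(z_{t-1})z_t$ cancel. The term with index $t$ in $H_j$ or $f_j$ uses only the $j$-th share of that stage. This settles inner queries.

For an outer query in Instance I there are three cases.

- If $z_{t-1}\le\frac18$, term $t$ of (5) vanishes nearby. Also $H$ and $\nabla H$ at the query point do not involve $\theta_t$.
- If $\frac18<z_{t-1}\le\frac14$, the earlier terms of (5) vanish nearby. Term $t$ and its gradient vanish at the query point.
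- If $z_{t-1}>\frac14$, the earlier terms vanish nearby, and there $H=\theta_t$. Since the query neither guesses nor touches stage $t$, we have $\chi=1$ and $\varphi(z_t)=z_t$ nearby. So term $t$ vanishes as well. □

**Proof of Lemma 5.** Fix the algorithm's random seed. We define a simulated run with a current stage $t$, initially $1$. Each query is processed as follows.

- If it guesses stage $t$, or if $K$ queries have already been answered in that stage, increase $t$ and process the query again. Stop if $t=T+1$.
- Otherwise answer it using the function from Lemma 7.

*Touches are unlikely.* Consider a query that arrives during stage $t$, and condition on the simulation so far. In Instance I the vectors $\omega_{t'}$ with $t'\ge t$ are still uniform. By Hoeffding's inequality, each of these stages is touched with probability at most $2e^{-Ds^2/2}$.

In Instance II at most $K$ coordinate groups of $\omega_t$ have been exposed, and none of any later vector. The exposed groups contribute at most $\sqrt{K/n_2}\le\frac1{32}$ to $|z_t|$. So each stage $t'\ge t$ is touched with probability at most $2e^{-D/2048}$.

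For large $D$, a union bound shows that with probability at least $7/8$ no query touches its arrival stage or a later one. On this event, Lemma 7 shows that the real and simulated runs agree until the simulation stops.

*Guesses are rare.* In Instance I, condition on at most $n_2/2$ adaptively selected shares of stage $t$. The other shares remain independent and uniform. So the coordinates of $\theta_t$ are independent and log-concave, each with variance at least $\kappa^2/(6qn_2)$.

A log-concave density on $\mathbb R$ with variance $V$ is at most $V^{-1/2}$ [9, Lemma 5.5]. A ball of radius $s$ in $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}s^q$. Hence any fixed $u$ satisfies
$$\Pr(\|u-\theta_t\|\le s)\le\big(\sqrt{12\pi e\,n_2}\;s/\kappa\big)^q\le1/n_2 .$$

Call a stage *short* if it ends before $K$ queries have been answered in it. Its shares are unexposed when it begins. Up to the first guess, its queries agree with those of the run in which guesses at this stage are ignored. Each of the first $K$ queries of that run depends on fewer than $K$ of the stage's shares. So the stage is short with probability at most $K/n_2\le1/1024$. In Instance II no stage is short.

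*Conclusion.* By Markov's inequality, with probability at least $7/8$ fewer than $T/2$ stages are short. In that case, completing all stages takes more than $KT/2$ queries, so the simulation does not stop. Thus, with probability at least $3/4$, no real query touches stage $T$. □

**Proof of Theorem 2.** We prove the three terms separately, with starting point $0$. Their maximum is at least a third of their sum.

We use the following embedding. Suppose $f_1,\dots,f_{n_2}$ have bounded $L_f$-Lipschitz gradients. Then $G_j=f_j/\Lambda$ and $F(w)=\Lambda w$ satisfy Assumptions 1 and 2 for large $\Lambda$, because a bounded Lipschitz map is Hölder of every order in $[0,1]$.

*Step 1: the term $n_2$.* Let $\phi:\mathbb R\to\mathbb R$ have derivative $L_fx$ clipped to $[-8\varepsilon,8\varepsilon]$. Take $f_j=\phi$ for all $j$, except that one uniformly random component also contains $\pm4n_2\varepsilon x$, with a uniformly random sign. The gap is $8\varepsilon^2/L_f\le\Delta_0$.

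Suppose the expected cost is at most $n_2/16$. With probability at least $\frac12-\frac18$, the algorithm stops within $n_2/2$ queries and misses the special component. On this event its output is independent of the sign. Hence $\mathbb E|f'(\hat x)|^2\ge\frac38\cdot16\varepsilon^2>2\varepsilon^2$, a contradiction.

*Step 2: a bound for any scale $r$.* Suppose a rescaling of Instance I or II has objective $24\varepsilon rf_0(x/r)$ and satisfies Assumptions 1 and 2. Take $T=\lfloor\Delta_0/(48\varepsilon r)\rfloor$. Assumption 3 then holds by Lemma 3.

Suppose $T\ge4$ and the expected cost is at most $(KT/2-1)/8$. Count the output as one more inner query. By Markov's inequality and Lemmas 3 and 5, $\|\nabla f(\hat x)\|>2\varepsilon$ with probability at least $\frac34-\frac18$. This contradicts $\mathbb E\|\nabla f(\hat x)\|^2\le2\varepsilon^2$. The expected cost on some instance is therefore
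$$\Omega\big(n_2\Delta_0/(\varepsilon r)\big).\tag{10}$$
If $T<4$, then (10) follows from Step 1.

*Step 3: the second term.* Embed the components $24\varepsilon rf_j(x/r)$ of Instance II, with $r=24C_1\sqrt{n_2}\,\varepsilon/L_f$. They are admissible by Lemma 4(c). Then (10) is $\Omega(\sqrt{n_2}L_f\Delta_0/\varepsilon^2)$.

*Step 4: the third term.* Put $N=n_2^{1/2+1/q}$, $\delta=\delta(\varepsilon)$, $R=R(\varepsilon,N)$ and $C_2=22(48C_1)^{1/\mu}$. Choose
$$r=2C_1C_2\max\{\varepsilon/L_f,R\},\qquad s=\frac{2(48C_1)^{1/\mu}\delta}{\Delta_Gr}.$$
Then $\kappa=C_2N\delta/(\Delta_Gr)$, and (2) gives
$$\kappa\le\frac1{2C_1},\qquad\frac{\kappa\Delta_G}{r^\nu}\le\frac{L_G}{2C_1}.\tag{11}$$
Rescale Instance I to
$$\tilde G_j(x)=\frac{\Delta_Gr}2\,G_j(x/r),\qquad\tilde F(a)=24\varepsilon r\,F\Big(\frac{2a}{\Delta_Gr}\Big).$$
We check the assumptions using Lemma 4.

- Every sampled gradient equals $24\varepsilon\nabla f_0(x/r)$. Its Lipschitz constant is at most $24C_1\varepsilon/r\le L_f$.
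- Since $\min\{1,b\}\le b^\mu$ for $b\ge0$,
$$\|\nabla\tilde F(a)-\nabla\tilde F(a')\|\le\frac{48C_1\varepsilon}{\Delta_G}\Big(\frac{2\|a-a'\|}{\Delta_Grs}\Big)^\mu=L_F\|a-a'\|^\mu .$$
- The middle block of $\tilde G_j$ has a constant Jacobian of norm $\Delta_G/2$. By (11), the Jacobian of the last block has norm at most $\Delta_G/4$ and $\nu$-Hölder constant at most $L_G/4$. The first block obeys these last two bounds once $\Lambda$ is large.

So the instance is admissible. Its outer gradient is bounded, and only the last $q$ coordinates of $\tilde G_j$ depend on $j$. Since $r=2C_1C_2(\varepsilon/L_f)\max\{1,m(\varepsilon,N)\}$, the bound (10) gives the third term. □

### A.3 Proofs of the Corollaries

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound take $q=\lceil\log n_2\rceil$ in Theorem 2. Then $n_2^{1/q}\le e$, so $m(\varepsilon,n_2^{1/2+1/q})\le e\,m(\varepsilon)$. This settles the case $n_1\le n_2$.

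Now let $n_1>n_2$, $\mu=1$ and $\Delta_G^2L_F\ge L_f$. Take the ordinary sums of Steps 1 and 3 with $n_1$ components $f_i$. Embed them by $G_j(x)=\Delta_Gx$ and $F_i(u)=f_i(u/\Delta_G)$. The outer gradients have Lipschitz constant at most $L_f/\Delta_G^2\le L_F$. This supplies the missing terms $n_1+\sqrt{n_1}L_f\Delta_0/\varepsilon^2$.

The formula for $\mu=\nu=1$ follows by substituting the definition of $m(\varepsilon)$. □

**Proof of Corollary 2.** With the constants fixed,
$$m(\varepsilon,N)\asymp\max\Big\{N\varepsilon^{\frac1\mu-1},\ N^{\frac1{1+\nu}}\varepsilon^{\frac1{\mu(1+\nu)}-1}\Big\}.$$
Let $\varepsilon\to0$ with $N$ fixed. This quantity tends to infinity if $\mu(1+\nu)>1$, and to zero if $\mu(1+\nu)<1$. If $\mu(1+\nu)=1$, it is eventually of order $N^\mu$. Taking $N=\sqrt{n_2}$ and applying Corollary 1 gives the three rates. For the last assertion, apply Theorem 2 with $q=1$, that is, with $N=n_2^{3/2}$. □
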